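# Delay as Payoff with Arbitrary Contexts and Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits in which the delay of a payoff may depend on the context, the action and the payoff itself. Without contexts, Schlisselberg, Cohen, Lancewicki and Mansour showed that when delay is the cost, regret grows only by about the mean delay of the best arm. They asked whether this extends to contexts and to unbounded delays. We answer both questions for bounded payoffs.

For $K$ actions, $T$ steps, any class of $N$ policies containing an optimal one, and adaptively chosen contexts, we obtain regret $O(\sqrt{KT\log N}\log T+\sigma^*\log N)$. Here $\sigma^*$ is the expected backlog of the optimal policy alone. It need not be known, and the other actions may never return feedback. When delay is the cost, the delay term is $O(d^*\log(eD/d^*)\log N)$, where $d^*$ bounds the optimal mean delay and $D$ is the maximal delay. We prove a lower bound of the same order.

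We also give a black-box reduction for general decision problems. An online estimator with cumulative error $\mathrm{Est}$ can be used under delay at an additive cost of $O(D\cdot\mathrm{Est})$, with no stability assumption. Earlier delay terms for general classes and adversarial contexts grew as $\sqrt T$, even for a constant delay.

## 1 Introduction

In many bandit problems the quantity being optimized is a duration, so it is observed only once it has elapsed. Tang et al. (2024) and Schlisselberg et al. (2025) studied this *delay as payoff* model for multi-armed bandits (MAB). The latter found that an agent minimizing delay pays only for the mean delay $d^*$ of the best arm, however slow the other arms are. An agent maximizing delay pays for the second largest mean delay $\bar d$.

The applications behind the model are contextual. The fastest route depends on the destination and the current load, and the most engaging page depends on the visitor. The results known beyond MAB are discouraging. For linear bandits, the overhead of Zhang et al. (2025) involves the maximal delay $D$, and Schlisselberg et al. (2026) show that this can be necessary even when $d^*=0$. For general classes and adversarial contexts, the bounds of Levy et al. (2025) concern payoff-independent delays, and their overhead grows with the horizon.

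We show that neither contexts nor general function classes destroy the MAB phenomenon. At the usual $\sqrt{KT\log N}$ rate, up to a factor $\log T$, the agent pays only for the delays of the optimal policy.

| | Problem | Delays | Delay term |
|---|---|---|---|
| Schlisselberg et al. (2025) | MAB | equal to the cost | $d^*$, up to logarithms |
| Zhang et al. (2025) | linear, i.i.d. contexts | equal to the cost | grows linearly with $D$ |
| Levy et al. (2025) | $N$ policies, agnostic | constant $D$ | $\sqrt{DT\log N}$ |
| Levy et al. (2025) | oracle with stability parameter $\zeta$ | constant $D$ | $D\sqrt{\zeta T}$ |
| Theorem 4.5 | $N$ policies, realizable | payoff-dependent, unbounded | $\sigma^*\log N$ (tight) |
| Corollary 4.6 | $N$ policies, realizable | equal to the cost | $d^*\log(eD/d^*)\log N$ (tight) |
| Theorem 6.2 | oracle or finite model class | outcome-dependent, at most $D$ | $D\cdot\mathrm{Est}$ (tight) |

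*Table 1: Regret added by delay. The last five rows allow adversarial contexts. In the oracle case of Theorem 6.2, contexts may react to past actions but not to outcomes.*

### 1.1 Our Contributions

1. **Cost.** We give an algorithm with regret $O(\sqrt{KT\log N}\log T+\sigma^*\log N)$ that takes no information about the delays as input. A lower bound matches the delay term up to a constant. In particular, the factor $\log(eD/d^*)$, which does not appear in the MAB delay term, is necessary with contexts.
2. **Reward.** A change in one statistic gives bounds that depend only on the delays of the suboptimal actions.
3. **General problems and oracles.** Delays bounded by $D$ add $O(D\cdot\mathrm{Est})$ to the guarantees of SquareCB (Foster and Rakhlin, 2020) and Estimation-to-Decisions (Foster et al., 2021), up to constant factors. For first-in-first-out (FIFO) delays with sum $D_{\rm tot}$, they add $O(\sqrt{D_{\rm tot}\,\mathrm{Est}})$. For contexts that do not react to outcomes, this removes both the stability assumption and the $\sqrt D$ gap in the oracle-based bound of Levy et al. (2025).

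### 1.2 Arms vs Policies: intuition

With adversarial contexts, a policy can be optimal for a long time and then become bad. This suggests exponential weights in place of round-robin elimination. One could fill in each missing cost with the value 1 and correct it on arrival. But the environment could then use delays to hide most policies and bring them back one at a time, making the agent pay for each separately.

Our algorithm permanently drops a policy once too much of its feedback is missing. The weights of the survivors are then within a constant factor of the weights they would have without delay. Against adversarial losses such a distortion would be too large. Here every policy has nonnegative regret at every step, so a constant factor in the weights costs only a constant factor in the regret.

The right threshold for dropping is unknown. We run all thresholds together and move between them in a way that makes their regrets telescope.

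**Paper organization.** Section 2 reviews related work and Section 3 defines the model. Sections 4 and 5 treat cost and reward. Section 6 gives the reduction, and Section 7 discusses what remains open. The longer proofs are in the appendix.

## 2 Related work

Payoff-independent delays have an additive effect in stochastic MAB (Joulani et al., 2013), for i.i.d. contexts (Dudík et al., 2011), and in generalized linear bandits (Howson et al., 2023).

The closest work on general classes is Levy et al. (2025). They obtain the delay term $\sqrt{D_{\rm tot}\log N}$ for policy classes. With a $\zeta$-stable regression oracle and FIFO delays they obtain $\sqrt{DD_{\rm tot}\zeta}$, and they prove a lower bound of $\sqrt{D_{\rm tot}\log|\mathcal F|}$ for a function class $\mathcal F$. They also show that a zero-error oracle can force linear regret in their access model. This does not conflict with Section 6. We evaluate the oracle on lists of our choice and require its guarantee on every adaptively generated list. A zero-error oracle in that sense would return the true function at once.

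Payoff-dependent delays were introduced by Lancewicki et al. (2021). For MAB, Han (2026) gives bounds that need no feedback from the optimal arm. For nonstochastic bandits without contexts, van der Hoeven and Cesa-Bianchi (2022) give bounds in terms of the comparator's delays. They assume that counts of missing losses are observed and that a bound on these counts is known.

We borrow several tools.

- Section 4 builds on EXP4 (Auer et al., 2002), implicit exploration (Neu, 2015), truncation of small probabilities (Allenberg et al., 2006), and comparison with undelayed weights (György and Joulani, 2021). Geometrically sampled layers come from corruption-robust learning (Lykouris et al., 2018; Wei et al., 2022). The choice among layers is in the spirit of Lepski (1990).
- Section 6 uses alternating copies of a learner (Joulani et al., 2013), the metric median of Nemirovski and Yudin (see Hsu and Sabato, 2016), and tempered posteriors (Zhang, 2006). Simulating pending outcomes is familiar from Bayesian optimization (Snoek et al., 2012; Desautels et al., 2014).

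## 3 Problem Setup

There are $K\ge2$ actions and $T\ge2$ steps. Let $\mathcal H_t$ contain everything generated before step $t$, including costs and delays that the agent has not yet seen.

> **Protocol 1.** For $t=1,\dots,T$:
> 1. Knowing $\mathcal H_t$, the environment picks, possibly at random, a context $x_t$ and a distribution $\mathcal D_t(a)$ on $[0,1]\times\{0,1,\dots,\infty\}$ for each action $a$.
> 2. The agent sees $x_t$ and picks $a_t$. A cost and a delay $(c_t,d_t)\sim\mathcal D_t(a_t)$ are drawn.
> 3. The agent observes $(s,c_s)$ for every $s$ with $s+d_s=t$.

*Delay as cost* is the case $c_t=d_t/D$ with $d_t\le D$. *Delay as reward* is the case $c_t=1-d_t/D$.

Let $\mu_t(a)$ be the mean cost under $\mathcal D_t(a)$. Put $\mu_t^*=\min_a\mu_t(a)$ and $\Delta_t(a)=\mu_t(a)-\mu_t^*$. The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Delta_t(a_t).$$

The agent is given a class $\Pi$ of $N$ maps from contexts to actions. We write $h=1+\log N$. We assume **realizability**: some fixed $\pi^*\in\Pi$ satisfies $\sum_t\Delta_t(\pi^*(x_t))\le1$ almost surely. If $\mu_t(a)=f^*(x_t,a)$ for some $f^*$ in a finite class $\mathcal F$, the greedy policies of $\mathcal F$ form such a class. The slack of 1 allows discretization of infinite classes. The agent also receives $\Lambda>0$ with $\sum_t\mu_t^*\le\Lambda$ almost surely. The choice $\Lambda=T$ is always valid.

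Let $g_s(a,r)$ be the probability under $\mathcal D_s(a)$ that the delay is at least $r$. The *backlogs* $\sigma^*$ and $\bar\sigma$ are the smallest constants such that, almost surely and for all $t\le T$,
$$\sum_{s<t}\mathbb E\big[g_s(\pi^*(x_s),t-s)\mid\mathcal H_s\big]\le\sigma^*,\qquad
\sum_{s<t}\mathbb E\Big[\max_{a\ne\pi^*(x_s)}g_s(a,t-s)\,\Big|\,\mathcal H_s\Big]\le\bar\sigma .$$

In an i.i.d. environment, $\sigma^*$ is at most the mean delay of $\pi^*$, by the tail-sum formula. For general environments, define
$$\Gamma(d,n)=\sum_{r=1}^n\min\{1,d/r\},$$
which is $\Theta(d\log(en/d))$ for $1\le d\le n$. Suppose that the action of $\pi^*$ has mean delay at most $d^*$ at every step, and that all delays are at most $D\le\infty$. Markov's inequality gives
$$\sigma^*\le\Gamma(d^*,\min\{D,T\}).\tag{1}$$
Likewise, $\bar\sigma\le\Gamma(\bar d,\min\{D,T\})$ if every other action has mean delay at most $\bar d$.

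## 4 Delay as Cost

The algorithm of this section, Layered Exposure Elimination (`LEE`), works for every joint distribution of cost and delay. Delay as cost then follows from (1).

### 4.1 LEE Algorithm

Set
$$J=\lceil\log_2T\rceil,\qquad\lambda=4\log T,\qquad\gamma=\min\Big\{\frac1{2K},\sqrt{\frac{\lambda h}{JK\Lambda}}\Big\}.$$
Layer $k\in\{1,\dots,J\}$ has threshold $B_k=2^k\lambda/\gamma$ and sampling weight $\alpha_k=2^{-k}/J$.

Let $p_s$ be the distribution of $a_s$. Let $M_t=\{s<t:s+d_s\ge t\}$ be the missing steps, and let $\mathcal O_t=\{s<t:s+d_s<t\}$ be the observed ones. Define
$$u_s(\pi)=\frac{\mathbb 1\{\pi(x_s)=a_s\}}{p_s(a_s)+\gamma},\qquad
L_t(\pi)=\sum_{s\in\mathcal O_t}c_su_s(\pi),\qquad
V_t(\pi)=\sum_{s\in M_t}u_s(\pi).$$
We call $V_t(\pi)$ the *exposure* of $\pi$. Layer $k$ keeps the policies whose exposure has never exceeded its threshold:
$$S_{k,t}=\{\pi\in\Pi:V_s(\pi)\le B_k\text{ for all }s\le t\}.$$
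Its distribution and its potential are
$$q_{k,t}(\pi)\propto\mathbb 1\{\pi\in S_{k,t}\}\,e^{-L_t(\pi)/B_k},\qquad
\Phi_{k,t}=-B_k\log\Big(\frac1N\sum_{\pi\in S_{k,t}}e^{-L_t(\pi)/B_k}\Big).$$
An empty layer has potential $+\infty$. For a distribution $q$ on policies, $q[a]$ denotes the mass of the policies that choose $a$ in the current context.

> **Algorithm 2 (`LEE`).** Set $j_0=1$. For $t=1,\dots,T$:
> 1. Choose the *leader* $j_t\in\arg\min_{k\ge j_{t-1}}\{\Phi_{k,t}+14hB_k\}$.
> 2. Observe $x_t$ and set $\bar p_t(a)=\big(1-\sum_{k>j_t}\alpha_k\big)q_{j_t,t}[a]+\sum_{k>j_t}\alpha_kq_{k,t}[a]$.
> 3. Play $a_t\sim p_t$, where $p_t(a)\propto\bar p_t(a)\,\mathbb 1\{\bar p_t(a)\ge\gamma\}$.

The sets $S_{k,t}$ grow with $k$ and shrink with $t$. Since $V_t\le T/\gamma\le B_J$, the top layer always equals $\Pi$. Hence every layer $k\ge j_t$ is nonempty. Each such layer has weight at least $\alpha_k$ in $\bar p_t$, and step 3 removes mass at most $K\gamma\le1/2$. Therefore
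$$p_t(a)\le2\bar p_t(a),\qquad p_t(a)\in\{0\}\cup[\gamma,1],\qquad p_t(a)+\gamma\ge\bar p_t(a)\ge\alpha_kq_{k,t}[a]\quad(k\ge j_t).\tag{2}$$

### 4.2 Regret Bound

For the analysis, let $L_t^\circ(\pi)=\sum_{s<t}c_su_s(\pi)$ include the missing costs. Define $q^\circ_{k,t}$ and $\Phi^\circ_{k,t}$ as above, with the same sets $S_{k,t}$ and with $L_t^\circ$ in place of $L_t$. Put
$$A_{k,t}=\Phi^\circ_{k,t}-\sum_{s<t}\mu_s^*,\qquad r_{k,t}=\sum_{a:\,p_t(a)>0}q_{k,t}[a]\,\Delta_t(a)\in[0,1].$$

The first lemma is deterministic. It shows that missing feedback distorts each layer only at that layer's own scale.

**Lemma 4.1.** *Let $j\le k$ and $S_{j,t}\ne\emptyset$. Then:*

- *(a) $e^{-1}q^\circ_{k,t}\le q_{k,t}\le e\,q^\circ_{k,t}$.*
- *(b) $|(A_{j,t}-A_{k,t})-(\Phi_{j,t}-\Phi_{k,t})|\le B_k$.*
- *(c) $A_{k,t}\le A_{j,t}+hB_k$.*

**Definition 4.2.** For $\sigma\ge0$, let $G(\sigma)$ be the event that, for all $t'\le t\le T$ and all $k\ge j_t$,
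$$L^\circ_t(\pi^*)\le\sum_{s<t}\mu_s^*+1+\lambda/\gamma,\tag{G1}$$
$$V_t(\pi^*)\le\sigma+\lambda/\gamma,\tag{G2}$$
$$\sum_{s=t'}^{t-1}r_{k,s}\le8\,(A_{k,t}-A_{k,t'}+5hB_k).\tag{G3}$$

Inequality (G3) also covers layers that have already dropped $\pi^*$.

**Lemma 4.3.** *The event $G(\sigma^*)$ has probability at least $1-2/T$.*

Let $k^*$ be the least $k$ with $B_k\ge\min\{\sigma+\lambda/\gamma,B_J\}$, and write $B^*=B_{k^*}$. Then $2\lambda/\gamma\le B^*\le2(\sigma+\lambda/\gamma)$.

**Lemma 4.4 (Safe Elimination).** *Under $G(\sigma)$, for every $t$ we have $\pi^*\in S_{k^*,t}$ and $j_t\le k^*$. Moreover,*
$$A_{j_t,t}\le16hB^*,\qquad A_{j_t,t}\le A_{k,t}+15hB_k\quad(k\ge j_t).\tag{3}$$

**Theorem 4.5.** *In every realizable environment, `LEE` satisfies*
$$\mathcal R_T=O\big(\sqrt{K\Lambda h}\,\log T+Kh\log T+\sigma^*h\big).$$
*With $\Lambda=T$ this gives $\mathcal R_T=O(\sqrt{KTh}\log T+\sigma^*h)$.*

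**Proof sketch.** By (G3), the regret of a leader is paid for by the growth of its potential. By (3), a change of leader loses only an amount proportional to the new threshold. The thresholds grow geometrically and stop at $B^*$, so all the leaders together cost $O(hB^*)$. A layer $k$ above the leader has total regret $O(hB^*+hB_k)$ and is sampled with weight $\alpha_k$. These layers also cost $O(hB^*)$ in total. Appendix B gives the full proof. ∎

Combining the theorem with (1) gives the following.

**Corollary 4.6.** *Suppose that the action of $\pi^*$ has mean delay at most $d^*$ at every step, where $1\le d^*\le\min\{D,T\}$ and $D=\infty$ is allowed. Without knowing $d^*$ or $D$, `LEE` achieves*
$$\mathcal R_T=O\Big(\sqrt{KTh}\log T+h\,d^*\log\frac{e\min\{D,T\}}{d^*}\Big).$$
*In an i.i.d. environment the second term is $O(hd^*)$.*

For example, consider delay as cost with $\mu_t(a)=\langle\phi(x_t,a),\theta\rangle$, where both vectors lie in the unit ball of $\mathbb R^n$. Take the greedy policies of a $1/(2DT)$-net. Then $h=O(n\log(DT))$, and one of these policies has gap at most $1/(DT)$ at every step. The regret is $\tilde O(\sqrt{KnT}+nd^*)$ for adversarial contexts, so $D$ enters only through logarithms.

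### 4.3 Lower Bound

Even without delay, regret $\Omega(\sqrt{KT\log N/\log K})$ is unavoidable for realizable classes and large $T$ (Agarwal et al., 2012). We therefore focus on the delay term. One construction serves for both cost and reward.

**Theorem 4.7.** *Let $1\ge\epsilon_1\ge\dots\ge\epsilon_n\ge0$, $D\ge2n$ and $T\ge mn$. Put $\sigma=\sum_r\epsilon_r$. There are $N=2^m$ two-action environments with a common, fixed context sequence such that:*

- *the faster action always has mean delay at most $\max_rr\epsilon_r$;*
- *$\sigma^*\le\sigma$ when delay is the cost, and $\bar\sigma\le\sigma$ when delay is the reward;*
- *in either setting, every algorithm has regret at least $m\sigma/4$ in one of the environments.*

**Proof.** Split the first $mn$ steps into $m$ segments. Segment $i$ shows the contexts $(i,n),(i,n-1),\dots,(i,1)$ in this order. A uniformly random $b\in\{1,2\}^m$ specifies the fast action of each segment. In context $(i,r)$, either action has delay 0 with probability $1-\epsilon_r$. Otherwise action $b_i$ has delay $r$ and the other action has delay $D$. After step $mn$, all delays are 0.

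The fast action has mean delay $r\epsilon_r$. Its delay is at least $k\ge1$ with probability $\epsilon_r\mathbb 1\{r\ge k\}$, which is at most $\epsilon_k$ for $k\le n$ and is zero for $k>n$. Summing over $k$ bounds its backlog by $\sigma$.

No nonzero delay from segment $i$ ends within that segment, and zero delays are equally likely under both actions. The actions played in segment $i$ are therefore independent of $b_i$, so each is wrong with probability $1/2$. The gap in context $(i,r)$ is $\epsilon_r(D-r)/D\ge\epsilon_r/2$. Summing over the contexts proves the claim. ∎

Taking $\epsilon_r=1$ gives the lower bound $\Omega(\sigma^*\log N)$. Taking $n=\lfloor D/2\rfloor$ and $\epsilon_r=\min\{1,d^*/r\}$ gives $\sigma\ge\Gamma(d^*,D)/3$. Thus, for $T\ge\frac D2\log_2N$, delay as cost forces regret
$$\Omega\big(d^*\log(eD/d^*)\log N\big),$$
which matches the delay term of Corollary 4.6.

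## 5 Delay as Reward

When delay is the reward, the optimal policy is the slowest one, and its exposure may be huge. What remains small is the missing feedback on steps where another policy was followed and $\pi^*$ was not. We therefore run `LEE` with $\Lambda=T$ and with the *relative exposure*
$$V_t(\pi)=\max_{\pi'\in\Pi}\sum_{s\in M_t}\big(u_s(\pi')-u_s(\pi)\big)_+ .\tag{4}$$

**Theorem 5.1.** *In every realizable environment, `LEE` with (4) satisfies*
$$\mathcal R_T=O\big(\sqrt{KTh\log(NT)\log T}+\bar\sigma h\big)\quad\text{if }\lambda=4\log T+\log N,$$
$$\mathcal R_T=O\big(\sqrt{KTh}\,\log T+K\bar\sigma h\big)\quad\text{if }\lambda=4\log T.$$

The proof is in Appendix C. Neither bound depends on the delays of $\pi^*$. When delay is the reward, the delay term of the first bound is $O(\bar d\log(eD/\bar d)\log N)$, which matches Theorem 4.7.

## 6 General Decision Problems and Oracles

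`LEE` enumerates the policies, and its regret depends on the number of actions. We now avoid both limitations, at the price of a delay term that involves all actions. Some such price is unavoidable, by the linear-bandit lower bound of Schlisselberg et al. (2026).

### 6.1 Simulated Median Algorithm

Step $t$ now produces an *outcome* $y_t$, which is revealed at the end of step $t+d_t$. An outcome can be a cost or a whole trajectory. A *model* $P$ assigns an outcome law $P(x,a)$ and a gap $\Delta^P(x,a)\in[0,1]$ to each context and action. All outcome laws have densities with respect to one measure.

Given $\mathcal H_t$, $x_t$ and $a_t$, the outcome has law $P^*(x_t,a_t)$, and $d_t$ may depend on it arbitrarily. The regret is $\mathbb E\sum_t\Delta^{P^*}(x_t,a_t)$. We write $H^2(Q,Q')=\int(\sqrt Q-\sqrt{Q'})^2$ for the squared Hellinger distance.

An *$(\varepsilon,\beta)$-rule* maps a context $x$ and any outcome laws $(\bar P(a))_a$ to a distribution $p$ on actions with
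$$\sum_ap(a)\Delta^{P^*}(x,a)\le\varepsilon+\beta\sum_ap(a)H^2\big(P^*(x,a),\bar P(a)\big).\tag{5}$$
This is the decision step of SquareCB and of Estimation-to-Decisions. We consider two forms of access to the model.

**(O) An oracle.** The agent has a map from lists of triples $(x,a,y)$ to models. Let $\hat P_i$ be its value on the first $i-1$ triples of a list. For some $\mathrm{Est}\ge1$, we assume
$$\mathbb E\sum_i\mathrm{KL}\big(P^*(x_i,a_i)\,\|\,\hat P_i(x_i,a_i)\big)\le\mathrm{Est}$$
for every adaptively generated and stopped list of length at most $T$ whose outcomes follow $P^*$. In this case, each context is an arbitrary fixed function of the past actions.

**(F) A finite class.** The agent knows a finite class $\mathcal P\ni P^*$, and $\mathrm{Est}=1+\log|\mathcal P|$. In this case, contexts may depend on all of $\mathcal H_t$.

Given finitely many outcome laws with weights summing to 1, their *median* is the one that needs the smallest closed Hellinger ball around it to capture weight greater than $1/2$.

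We divide time into consecutive blocks. The first is $I_1=\{1\}$. Block $I_b$ ends with the first of its steps by whose end all outcomes of $I_{b-1}$ have arrived, or at $T$. Let $Z_b$ be the chronological list of triples from the blocks $b-2,b-4,\dots$. This list is known when $I_b$ starts.

> **Algorithm 3 (Simulated Median).** At step $t\in I_b$:
> 1. Form weighted candidate models.
>    - Under (O), repeat the following $m=\lceil8\log(KT)\rceil$ times with fresh randomness. Start from the list $Z_b$. For each $s\in I_b$ with $s<t$, in order, draw $\tilde y_s$ from the oracle's current prediction at $(x_s,a_s)$ and append $(x_s,a_s,\tilde y_s)$. The oracle's final output is a candidate of weight $1/m$.
>    - Under (F), give each $P\in\mathcal P$ the weight $w_b(P)\propto\prod_{(x,a,y)\in Z_b}P(y\mid x,a)^{1/4}$.
> 2. For each action $a$, let $\bar P_t(a)$ be the median of the candidates' laws at $(x_t,a)$.
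> 3. Apply the rule to $x_t$ and $\bar P_t$ to obtain $p_t$, and play $a_t\sim p_t$.

The algorithm needs no bound on the delays. Under (O) it makes at most $m|I_b|$ oracle calls per step.

### 6.2 Regret Bound

The idea under (O) is a dichotomy. While the simulated outcomes of a block are statistically close to the real ones, the median is about as accurate as the undelayed oracle. Once they are far, the oracle has spent a constant amount of its error budget on that block, which can happen in only $O(\mathrm{Est})$ blocks on average. Appendix D proves the following for both forms of access.

**Lemma 6.1.** *Under (O) or (F), the steps can be labelled good or bad so that:*

- *(a) the first step of every block is good;*
- *(b) the number $n_{\rm bad}$ of blocks with a bad step satisfies $\mathbb E\,n_{\rm bad}\le64\,\mathrm{Est}$;*
- *(c) $\mathbb E\sum_{t\text{ good}}\sum_ap_t(a)H^2(P^*(x_t,a),\bar P_t(a))\le1152\,\mathrm{Est}$.*

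**Theorem 6.2.** *With an $(\varepsilon,\beta)$-rule, under (O) or (F), Algorithm 3 satisfies*
$$\mathcal R_T\le\varepsilon T+1152\,\beta\,\mathrm{Est}+\inf_{\tau\ge0}\Big\{64\,\tau\,\mathrm{Est}+\sum_t\mathbb E(d_t-\tau)_+\Big\}.$$
*In particular, the last term is at most $64D\,\mathrm{Est}$ when all delays are at most $D$. If the delays are FIFO, meaning that $t+d_t$ is nondecreasing, the last term can be replaced by $\sqrt{128\,D_{\rm tot}\,\mathrm{Est}}$, where $D_{\rm tot}=\mathbb E\sum_td_t$.*

**Proof.** By (5) and Lemma 6.1(c), the good steps contribute at most the first two terms. It remains to count the bad steps. Block $b$ has at most $|I_b|-1$ of them.

Suppose $n=|I_b|\ge2$, and let $v$ be the last step of $I_{b-1}$. Some $s\in I_{b-1}$ has $s+d_s\ge v+n$, and hence $d_s\ge n$. So $|I_b|-1\le\tau+\sum_{s\in I_{b-1}}(d_s-\tau)_+$. The number of bad steps is therefore at most $\tau n_{\rm bad}+\sum_t(d_t-\tau)_+$.

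Under FIFO we also have $d_{v+i}\ge n-i$ for $1\le i\le n$. Hence $(|I_b|-1)^2\le2\sum_{t\in I_b}d_t$. By Cauchy–Schwarz, the expected number of bad steps is at most $\sqrt{2D_{\rm tot}\,\mathbb E\,n_{\rm bad}}$. Lemma 6.1(b) completes both bounds. ∎

For contextual bandits, only the mean costs need to be modelled.

**Corollary 6.3.** *Let $\mu_t(a)=f^*(x_t,a)$. Assume one of the following.*

- *Contexts depend only on past actions, and the agent has an online regression oracle with predictions in $[0,1]$. The oracle satisfies $\mathbb E\sum_i(\hat f_i-f^*)^2(x_i,a_i)\le\mathrm{Est}$, with $\mathrm{Est}\ge 1$, on every list as in (O) whose labels lie in $\{-1,2\}$ and have conditional mean $f^*$.*
- *Contexts are fully adaptive, $f^*$ lies in a known finite class $\mathcal F$ of $[0,1]$-valued functions, and $\mathrm{Est}=1+\log|\mathcal F|$.*

*Then delays bounded by $D$ give $\mathcal R_T=O(\sqrt{KT\,\mathrm{Est}}+D\,\mathrm{Est})$, and FIFO delays give $\mathcal R_T=O(\sqrt{KT\,\mathrm{Est}}+\sqrt{D_{\rm tot}\,\mathrm{Est}})$.*

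**Proof.** Round each cost at random to $y_t\in\{-1,2\}$, with $\Pr[y_t=2\mid c_t]=(1+c_t)/3$. This preserves the mean. Identify a law on $\{-1,2\}$ with its mean. For means $f,g\in[0,1]$ we have $(f-g)^2\le9H^2$ and $\mathrm{KL}\le\chi^2\le(f-g)^2/2$. So (O) or (F) holds.

We use inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Given predicted means $g(a)$, set $p(a)=1/(\nu+\eta g(a))$, where $\nu$ makes $p$ a distribution. Let $f$ be the vector of true means and let $a^*$ minimize it. Then
$$\sum_ap(a)g(a)-g(a^*)=\frac K\eta-\frac1{\eta p(a^*)}.$$
The AM–GM inequality gives
$$\sum_ap(a)(f(a)-g(a))\le\frac1\eta+\frac\eta4\sum_ap(a)(f(a)-g(a))^2,$$
$$g(a^*)-f(a^*)\le\frac1{\eta p(a^*)}+\frac\eta4p(a^*)(f(a^*)-g(a^*))^2.$$
Adding the three displays gives (5) with $\varepsilon=(K+1)/\eta$ and $\beta=9\eta/2$. Take $\eta=\sqrt{KT/\mathrm{Est}}$. ∎

The term $D\cdot\mathrm{Est}$ cannot be improved, by Theorem 4.7 with $\epsilon_r=1$ and $n=\lfloor D/2\rfloor$.

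For general problems, recall the decision-estimation coefficient of Foster et al. (2021):
$$\mathrm{dec}_\beta(\mathcal P)=\sup_{x,\ \bar P\in\mathrm{conv}(\mathcal P)}\ \min_p\ \max_{P\in\mathcal P}\ \mathbb E_{a\sim p}\big[\Delta^P(x,a)-\beta H^2(P(x,a),\bar P(x,a))\big].$$
Their bound without delay is $T\,\mathrm{dec}_\beta(\mathcal P)+O(\beta\log|\mathcal P|)$. It covers structured bandits and episodic reinforcement learning.

**Corollary 6.4.** *Under (F), with delays at most $D$, for every $\beta>0$ there is an algorithm with*
$$\mathcal R_T\le T\,\mathrm{dec}_\beta(\mathcal P)+O\big((\beta+D)(1+\log|\mathcal P|)\big).$$

**Proof.** Fix $x$ and arbitrary laws $\bar P(a)$. Let $\omega$ be a distribution on $\mathcal P$ with mixture $P_\omega$. For each action, the triangle inequality and the convexity of $H^2$ give $\mathbb E_\omega H^2(P,P_\omega)\le4\,\mathbb E_\omega H^2(P,\bar P)$. Hence
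$$\min_p\mathbb E_{P\sim\omega}\mathbb E_{a\sim p}\big[\Delta^P-4\beta H^2(P,\bar P)\big]\le\mathrm{dec}_\beta(\mathcal P).$$
By the minimax theorem for matrix games, a $(\mathrm{dec}_\beta(\mathcal P),4\beta)$-rule exists. Apply Theorem 6.2. ∎

## 7 Discussion

Under realizability, the cost of delay is a waiting time multiplied by the complexity of the class, even when contexts are adversarial. With a moderate number of actions, the waiting time that matters is that of the optimal policy.

Several questions remain open. The delay-free term of Theorem 4.5 has an extra factor $\log T$. For rewards we lose a further factor, either about $\sqrt{\log N}$ in that term or $K$ in the delay term. We do not know whether an oracle-efficient algorithm can depend on $\sigma^*$ alone, or whether the oracle reduction can handle contexts that react to pending outcomes. Finally, our bounds are not gap-dependent, and they require bounded payoffs even when the delays are unbounded.

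## Appendix A: General Lemmas

Write $\mathbb E_s$ for expectation given $\mathcal H_s$, $x_s$ and the distributions $\mathcal D_s(\cdot)$. These determine $p_s$, $j_s$, $q_{k,s}$ and $q^\circ_{k,s}$.

We use the following consequence of Markov's inequality. If $W_s$ is determined by $\mathcal H_{s+1}$ and $\mathbb E[e^{\gamma W_s}\mid\mathcal H_s]\le1$, then for any fixed interval $I$,
$$\Pr\Big[\sum_{s\in I}W_s>\lambda/\gamma\Big]\le e^{-\lambda}.\tag{6}$$

The next lemma is a form of the implicit exploration bound of Neu (2015).

**Lemma A.1.** *If $X\in[0,1]$ is determined by $\mathcal H_{s+1}$, then*
$$\mathbb E_s\exp\Big(\frac{\gamma X}{p_s(a_s)+\gamma}\Big)\le1+\gamma\sum_{a:\,p_s(a)>0}\mathbb E_s[X\mid a_s=a].$$

**Proof.** Condition on $a_s=a$ and let $z=\gamma/(p_s(a)+\gamma)<1$. By convexity and $e^z\le1/(1-z)$,
$$e^{zX}\le1+X(e^z-1)\le1+\gamma X/p_s(a).$$
Multiply by $p_s(a)$, take expectations and sum over $a$. ∎

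**Lemma A.2.** *If candidates of total weight greater than $1/2$ lie within Hellinger distance $\rho$ of a law $Q$, then the median lies within distance $3\rho$ of $Q$.*

**Proof.** The ball of radius $2\rho$ around any of these candidates contains all of them. So the ball of radius $2\rho$ around the median also has weight greater than $1/2$. It must contain one of these candidates, and the triangle inequality applies. ∎

## Appendix B: Cost Equals Delay

### Proof of Lemma 4.1

Let $E_t=L_t^\circ-L_t$. Since $0\le E_t\le V_t$,
$$|E_t(\pi)-E_t(\pi')|\le\max\{V_t(\pi),V_t(\pi')\}.\tag{7}$$
So on $S_{k,t}$, the function $E_t$ takes values in an interval $I$ of length at most $B_k$.

(a) On $S_{k,t}$, the ratio $q_{k,t}(\pi)/q^\circ_{k,t}(\pi)$ equals $e^{E_t(\pi)/B_k}$ divided by its own $q^\circ_{k,t}$-average. It therefore lies in $[e^{-1},e]$.

(b) Since $S_{j,t}\subseteq S_{k,t}$, both $\Phi^\circ_{j,t}-\Phi_{j,t}$ and $\Phi^\circ_{k,t}-\Phi_{k,t}$ lie in $I$.

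(c) Every nonempty layer $i$ satisfies
$$\min_{S_{i,t}}L_t^\circ\le\Phi^\circ_{i,t}\le\min_{S_{i,t}}L_t^\circ+B_i\log N.\tag{8}$$
Apply the upper bound to $k$ and the lower bound to $j$, and use $S_{j,t}\subseteq S_{k,t}$. ∎

### Proof of Lemma 4.3

**(G1).** Apply Lemma A.1 with $X=c_s\mathbb 1\{a_s=\pi^*(x_s)\}$. It shows that (6) applies to $W_s=c_su_s(\pi^*)-\mu_s(\pi^*(x_s))$. By realizability, (G1) fails for a fixed $t$ with probability at most $e^{-\lambda}$.

**(G2).** Fix $t$. Apply Lemma A.1 with $X=\mathbb 1\{a_s=\pi^*(x_s),\,d_s\ge t-s\}$, and then take the expectation given $\mathcal H_s$. This shows that (6) applies to
$$W_s=\mathbb 1\{d_s\ge t-s\}\,u_s(\pi^*)-\mathbb E[g_s(\pi^*(x_s),t-s)\mid\mathcal H_s].$$
Since $\sum_{s<t}W_s\ge V_t(\pi^*)-\sigma^*$, (G2) fails for this $t$ with probability at most $e^{-\lambda}$.

**(G3).** Fix $k$ and a step $s$ with $k\ge j_s$. Write $q^\circ=q^\circ_{k,s}$ and
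$$Y_s=-B_k\log\mathbb E_{\pi\sim q^\circ}e^{-c_su_s(\pi)/B_k}.$$
Removing policies can only increase the potential, so $\Phi^\circ_{k,s+1}\ge\Phi^\circ_{k,s}+Y_s$.

Since $\gamma B_k\ge1$, Jensen's inequality gives $e^{-\gamma Y_s}\le\mathbb E_{\pi\sim q^\circ}e^{-\gamma c_su_s(\pi)}$. Let $z_a=\gamma/(p_s(a)+\gamma)$. Using $e^{-v}\le1-v+v^2/2$ for $v\ge0$, together with $c_s^2\le c_s$, we obtain
$$\mathbb E_se^{-\gamma Y_s}\le1-\gamma\sum_aq^\circ[a]\,\mu_s(a)\,(1-z_a)(1-z_a/2).$$

The factor $(1-z_a)(1-z_a/2)$ is nonnegative and at least $1-\frac32z_a$. When $p_s(a)>0$, (2) gives $z_a\le1/2$, so the factor is at least $3/8$. Writing $\mu_s(a)=\mu_s^*+\Delta_s(a)$, the sum over $a$ is therefore at least
$$\mu_s^*-\frac32\mu_s^*\sum_aq^\circ[a]z_a+\frac38\sum_{a:\,p_s(a)>0}q^\circ[a]\Delta_s(a).$$
By Lemma 4.1(a) and (2), $q^\circ[a]z_a\le e\gamma/\alpha_k$. By Lemma 4.1(a) again, the last term is at least $3r_{k,s}/(8e)\ge r_{k,s}/8$. Hence $\mathbb E_se^{-\gamma Y_s}\le e^{-\gamma\psi_s}$, where
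$$\psi_s=\mu_s^*+\frac{r_{k,s}}8-\frac{3e\gamma K}{2\alpha_k}\mu_s^* .$$

Apply (6) on $\{t',\dots,t-1\}$, with $W_s=\psi_s-Y_s$ if $k\ge j_s$ and $W_s=0$ otherwise. If $k\ge j_t$, then $k\ge j_s$ throughout this interval. So, outside an event of probability $e^{-\lambda}$, the condition $k\ge j_t$ implies
$$\frac18\sum_{s=t'}^{t-1}r_{k,s}\le A_{k,t}-A_{k,t'}+\frac{3e}2\cdot\frac{\gamma K\Lambda}{\alpha_k}+\frac\lambda\gamma .$$
The choice of $\gamma$ gives $\gamma K\Lambda/\alpha_k=2^kJ\gamma K\Lambda\le hB_k$. Also $\lambda/\gamma\le hB_k/2$. As $3e/2+1/2<5$, this proves (G3).

A union bound gives total failure probability at most $(2T+JT^2)e^{-\lambda}\le2/T$. ∎

### Proof of Lemma 4.4

By (G2) and $V_t\le B_J$, the policy $\pi^*$ stays in layer $k^*$. By (8) and (G1),
$$A_{k^*,t}\le1+\lambda/\gamma+B^*\log N\le hB^*.\tag{9}$$
Since $A_{k,1}=0$ and $r_{k,s}\ge0$, (G3) with $t'=1$ gives $A_{k,t}\ge-5hB_k$ for all $k\ge j_t$.

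Suppose that $j_{t-1}\le k^*<k=j_t$ for some $t$. The choice of the leader implies
$$\Phi_{k^*,t}-\Phi_{k,t}\ge14h(B_k-B^*)\ge7hB_k.$$
On the other hand, Lemma 4.1(b) gives
$$\Phi_{k^*,t}-\Phi_{k,t}\le hB^*+5hB_k+B_k\le6.5\,hB_k.$$
This is a contradiction, so $j_t\le k^*$ for all $t$.

For $k\ge j_t$, the choice of the leader gives $\Phi_{j_t,t}-\Phi_{k,t}\le14hB_k$. Lemma 4.1(b) then yields the second inequality in (3). Taking $k=k^*$ and using (9) yields the first. ∎

### Proof of Theorem 4.5

Assume $G(\sigma)$. By (2),
$$\sum_{t,a}p_t(a)\Delta_t(a)\le2\sum_tr_{j_t,t}+2\sum_k\alpha_k\sum_{t:\,j_t<k}r_{k,t}.\tag{10}$$

**The leaders.** Let $k_1<\dots<k_\ell\le k^*$ be the distinct leaders. Let $t_i$ be the last step led by $k_i$, and put $t_0=1$. Bounding the term at $t_i$ by 1 and using (G3),
$$\sum_{t:\,j_t=k_i}r_{k_i,t}\le1+8\big(A_{k_i,t_i}-A_{k_i,t_{i-1}}+5hB_{k_i}\big).$$
We have $A_{k_1,t_0}=0$. For $i\ge2$, (3) at time $t_{i-1}$ gives $A_{k_i,t_{i-1}}\ge A_{k_{i-1},t_{i-1}}-15hB_{k_i}$. The potentials therefore telescope:
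$$\sum_tr_{j_t,t}\le\ell+8\Big(A_{j_T,T}+20h\sum_iB_{k_i}\Big)\le449\,hB^*.$$
The last step uses (3), $\sum_iB_{k_i}\le2B^*$ and $\ell\le B^*$.

**The other layers.** Fix $k$, and let $t$ be the last step with $j_t<k$, if there is one. By Lemma 4.1(c) and (3), $A_{k,t}\le16hB^*+hB_k$. Then (G3) with $t'=1$ gives
$$\sum_{s\le t}r_{k,s}\le1+8(16hB^*+6hB_k)\le128hB^*+49hB_k.$$
Now $\sum_k\alpha_k\le1$ and $\sum_k\alpha_kB_k=\lambda/\gamma\le B^*/2$. So the double sum in (10) is at most $153\,hB^*$.

**Conclusion.** Under $G(\sigma)$, the left side of (10) is at most $1204\,hB^*$. It is always at most $T$. Whenever $\Pr[G(\sigma)]\ge1-2/T$, we obtain
$$\mathcal R_T\le2408\Big(\sigma h+\max\big\{2K\lambda h,\sqrt{JK\Lambda\lambda h}\big\}\Big)+2.\tag{11}$$
Take $\sigma=\sigma^*$ and apply Lemma 4.3.

When $\Lambda=T$, the term $K\lambda h$ can be dropped. If $K\lambda h\le T$, it is at most $\sqrt{KT\lambda h}$. Otherwise $\mathcal R_T\le T\le\sqrt{KT\lambda h}$. ∎

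## Appendix C: Reward Equals Delay

### Proof of Theorem 5.1

The argument for (11) uses three properties of the exposure: the bound $0\le V_t\le T/\gamma$ with $V_1=0$, inequality (7), and (G2). The first is clear for (4). Inequality (7) holds because
$$E_t(\pi')-E_t(\pi)=\sum_{s\in M_t}c_s\big(u_s(\pi')-u_s(\pi)\big)\le V_t(\pi).$$
It remains to show that (G2) fails with probability at most $T^{-3}$.

Let $\lambda=4\log T+\log N$. Fix $t$ and $\pi'$, and apply Lemma A.1 with
$$X=\mathbb 1\{a_s=\pi'(x_s)\ne\pi^*(x_s),\ d_s\ge t-s\}.$$
As in Lemma 4.3, the sum $\sum_{s\in M_t}(u_s(\pi')-u_s(\pi^*))_+$ exceeds $\bar\sigma+\lambda/\gamma$ with probability at most $e^{-\lambda}$. A union bound over $t$ and $\pi'$ gives (G2) with $\sigma=\bar\sigma$.

Now let $\lambda=4\log T$. We have
$$V_t(\pi^*)\le\sum_{s\in M_t}\frac{\mathbb 1\{a_s\ne\pi^*(x_s)\}}{p_s(a_s)+\gamma}.$$
Lemma A.1 with $X=\mathbb 1\{a_s\ne\pi^*(x_s),\,d_s\ge t-s\}$ and a union bound over $t$ give (G2) with $\sigma=K\bar\sigma$.

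In both cases, (11) gives the stated bound. ∎

## Appendix D: Proof of Lemma 6.1

Let $\mathcal B_b$ be the history at the start of block $b$. It contains all earlier outcomes and delays, whether or not they have arrived. In particular, it determines both $I_b$ and $Z_b$.

### Case (O)

During block $b$, the agent does not use the outcomes of that block, and the contexts depend only on past actions. So the pairs $(x_s,a_s)_{s\in I_b}$ are determined by $\mathcal B_b$ and the agent's random coins for the block. Conditionally on $\mathcal B_b$ and these coins, the outcomes of the block are independent, with laws $P^*(x_s,a_s)$.

Fix $t\in I_b$, and consider strings $y$ of outcomes for the steps of $I_b$ before $t$. Let $Q_t^*$ be the product of the laws $P^*(x_s,a_s)$ over these steps. Let $Q_t$ be the law of one string simulated at step $t$. Let $\hat P_t^y$ be the oracle's output on $Z_b$ followed by these steps with outcomes $y$. Define
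$$e_t(a)=\mathbb E_{y\sim Q_t^*}\,\mathrm{KL}\big(P^*(x_t,a)\,\|\,\hat P_t^y(x_t,a)\big).$$
None of $Q_t^*$, $Q_t$ and $e_t$ depends on the coins of step $t$.

The true triples of the even blocks form a list to which (O) applies, and so do those of the odd blocks. Given $\mathcal B_b$ and the block's coins, $e_t(a_t)$ is the expected error of the oracle at step $t$ on the corresponding true list. Therefore
$$\mathbb E\sum_{t,a}p_t(a)e_t(a)=\mathbb E\sum_te_t(a_t)\le2\,\mathrm{Est}.\tag{12}$$
The conditional laws of $Q_t$ are the oracle's predictions, so the chain rule gives
$$\mathrm{KL}(Q_t^*\,\|\,Q_t)=\sum_{s\in I_b,\,s<t}e_s(a_s).$$

Call $t$ good if this divergence is at most $1/32$. Part (a) is immediate. A block with a bad step has $\sum_{s\in I_b}e_s(a_s)>1/32$, so (12) gives (b).

Fix a good step $t$ and an action $a$. Since $H^2\le\mathrm{KL}$, Markov's inequality shows that the event
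$$H^2\big(P^*(x_t,a),\hat P_t^y(x_t,a)\big)>8e_t(a)$$
has $Q_t^*$-probability at most $1/8$. By Pinsker's inequality, its $Q_t$-probability is at most $1/4$. By Hoeffding's inequality, it occurs in at least half of the $m$ simulations with probability at most $e^{-m/8}\le1/(KT)$.

A union bound and Lemma A.2 now show that, with probability at least $1-1/T$,
$$H^2\big(P^*(x_t,a),\bar P_t(a)\big)\le72\,e_t(a)\quad\text{for all }a.$$
Since $H^2\le2$, (12) bounds the expectation in (c) by $144\,\mathrm{Est}+2$.

### Case (F)

For $P\in\mathcal P$, let $\delta_t(P,a)=H^2(P^*(x_t,a),P(x_t,a))$. For $t\in I_b$, define
$$C_t(P)=\sum_{s\in I_b,\,s<t}\delta_s(P,a_s),\qquad
C^b(P)=\sum_{s\in I_b}\delta_s(P,a_s),\qquad
X_b(P)=\prod_{s\in I_b}\Big(\frac{P(y_s\mid x_s,a_s)}{P^*(y_s\mid x_s,a_s)}\Big)^{1/4}.$$
Put $\kappa_b=\mathbb E_{P\sim w_b}\min\{3,C^b(P)\}$ and $U_b=\mathbb E_{P\sim w_b}\big[X_b(P)^2e^{C^b(P)/2}\big]$.

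Given $\mathcal H_s$, $x_s$ and $a_s$, the square root of the likelihood ratio at step $s$ has mean $1-\delta_s(P,a_s)/2\le e^{-\delta_s(P,a_s)/2}$. Hence $\mathbb E[U_b\mid\mathcal B_b]\le1$. By Cauchy–Schwarz and the inequality $e^{-c/2}\le1-\min\{3,c\}/4$ for $c\ge0$,
$$\mathbb E_{w_b}X_b\le U_b^{1/2}\big(\mathbb E_{w_b}e^{-C^b/2}\big)^{1/2}\le U_b^{1/2}e^{-\kappa_b/8}.$$
Over the blocks of one parity, the product of the left sides telescopes to $|\mathcal P|^{-1}\sum_P\prod_bX_b(P)$. This is at least $1/|\mathcal P|$, because $X_b(P^*)=1$. Take logarithms, and note that $\mathbb E\log\prod_bU_b\le0$ by Jensen's inequality. Adding the two parities gives
$$\mathbb E\sum_b\kappa_b\le16\log|\mathcal P|.\tag{13}$$

Call $t\in I_b$ good if the models with $C_t(P)\le1$ have $w_b$-weight at least $3/4$. Part (a) is immediate. A block with a bad step has $\kappa_b>1/4$, so (13) gives (b).

Finally, let
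$$e_t(a)=\mathbb E_{P\sim w_b}\big[\mathbb 1\{C_t(P)\le1\}\,\delta_t(P,a)\big],$$
which is determined before $a_t$ is drawn. Since $\delta_t\le2$, we have $\sum_{t\in I_b}e_t(a_t)\le\kappa_b$. At a good step, the models with $\delta_t(P,a)>8e_t(a)$ have weight at most $1/4+1/8<1/2$. Lemma A.2 gives $H^2(P^*(x_t,a),\bar P_t(a))\le72\,e_t(a)$. By (13), the expectation in (c) is at most $72\cdot16\log|\mathcal P|\le1152\,\mathrm{Est}$. ∎
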